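# Weak Learning by Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak prediction algorithm labels a random instance correctly a little more often than a coin flip does. Helmbold and Warmuth showed that, for every learnable concept class, one query to a yes/no consistency oracle suffices for weak prediction. This paper derives their theorem from the definitions, for the same algorithm and with the same exact error formula. With $m$ instances, each labeling that the oracle rejects lowers the error by exactly $1/(m2^m)$, because $2^{j-1}$ exceeds $1+2+\cdots+2^{j-2}$ by one. An averaging argument then shows that at least a quarter of the labelings are rejected. The proof uses no hybrid argument, no VC dimension and no outside theorem. We also prove their characterization of polynomial weak learnability without boosting.

## 1 Introduction

We introduce the terminology with the problem of learning halfspaces. The learner receives random points (*instances*), each labeled by whether it lies in a hidden halfspace (the *target*), and must predict the label of one more point. A *consistency oracle* reports whether a list of labeled points can be separated by a hyperplane, but does not produce one. Asking the oracle about the learner's own data is pointless, since the answer is always "yes."

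Helmbold and Warmuth [HW92] found that a single question about partly random data is enough. Their algorithm keeps some of the true labels and guesses the others, including the one to be predicted. It reverses its guess if the oracle says "no." Their main result (Theorem 7.3 of [HW92]) is that this beats random guessing by an inverse polynomial for every class that is learnable from polynomially many examples. They go on to show that a class is polynomially weakly learnable exactly when it has a polynomial "probabilistic" consistency oracle (their Corollary 10.5).

Their proof has two parts. The first computes the error of the algorithm, using a model of lookahead prediction, a conversion theorem and an induction. The second shows that many labelings are inconsistent, using the VC dimension lower bound of Blumer et al. [BEHW89] and Sauer's Lemma [Sau72].

The shortest earlier replacement that we know for the first part is Yao's hybrid argument [Yao82]. It was applied to learning by Blum et al. [BFKL93], Vadhan [Vad17], and Kothari and Livni [KL18], and it is the proof presented in the recent survey [GNO26]. Vadhan's equivalence between learning and refutation is the work closest to ours. Daskalakis and Golowich [DG24] point out that it applies to consistency oracles, and they give another weak learner based on random walks and many queries.

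We replace the first part by a count of what one rejected labeling contributes. The contribution is the same for every labeling, whatever the target and the class, so there are no intermediate acceptance probabilities to define or relate. We do not know of an earlier analysis by this count. We replace the second part by the familiar "no free lunch" argument [BEHW89, SB14]. Running it on the instances at hand, instead of on a shattered set, makes both the VC dimension and Sauer's Lemma unnecessary. The algorithm and the theorems are due to Helmbold and Warmuth.

Sections 2 and 3 give notation and definitions. Section 4 computes the error of the algorithm, and Section 5 completes the proof of the main theorem. Section 6 proves the characterization. Section 7 compares these proofs with the earlier ones.

## 2 Notation

The domain is $X=\bigcup_n X_n$ and the concept class is $\mathcal F=\bigcup_s\mathcal F_s$, where each concept is a function from $X$ to $\{0,1\}$. The parameters $n$ and $s$ bound the size of the instances and of the target. Every algorithm and oracle receives both.

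A *labeling* of $\mathbf x=(x_1,\dots,x_m)\in X_n^m$ is a string $\mathbf z\in\{0,1\}^m$. The *sample* $(\mathbf x,\mathbf z)$ is the sequence of *examples* $(x_i,z_i)$. Instances may repeat. We write $f(\mathbf x)$ for $(f(x_1),\dots,f(x_m))$, and call $\mathbf z$ *consistent* if $\mathbf z=f(\mathbf x)$ for some $f\in\mathcal F_s$. The fraction of the $2^m$ labelings of $\mathbf x$ that are inconsistent is denoted by $\rho(\mathbf x)$.

The *error* of a hypothesis $h$, for target $f$ and distribution $\mathcal D$, is $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. All polynomials take positive integer values.

## 3 Learning and Prediction Models

We use the models of [HW92], which build on [Val84, KV89]. Instances are drawn independently from $\mathcal D$ and labeled by $f$. Algorithms may be randomized. Each guarantee must hold for all $n$ and $s$, all $f\in\mathcal F_s$, and all $\mathcal D$ on $X_n$.

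- The class $\mathcal F$ is *learnable* if some algorithm outputs, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$, using a number of examples polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$. Its running time is unrestricted.
- A *weak prediction algorithm* receives $m=p_1(n,s)$ instances and the labels of all but the last. It predicts the last label with mistake probability at most $\frac12-1/p_2(m)$.
- A *weak learning algorithm* receives $m=p_1(n,s)$ examples. With probability at least $1/p_3(m)$ it outputs a hypothesis of error at most $\frac12-1/p_2(m)$.

Here $p_1,p_2,p_3$ are polynomials. An algorithm or oracle is *polynomial* if its running time is polynomial in $n$, $s$ and the length of its input, and its random input has length polynomial in $n$ and $s$.[^1] The hypotheses of a polynomial learning algorithm must also be evaluatable in polynomial time.

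[^1]: The bound on the random input is automatic when $n$ bounds the bit length of the instances. It matters only in Section 6, and the corresponding proof in [HW92] uses it too. As in that paper, we treat a uniform choice from $\{1,\dots,m\}$ as a basic step. With $b$ fair bits this step can be simulated to within $m2^{-b}$ in total variation, which suffices for all the weak learning and oracle guarantees below.

## 4 The One-Query Prediction Algorithm

This section describes the algorithm of Helmbold and Warmuth and finds its error exactly.

**Definition 4.1 (Consistency Oracle):** *Given a sample $(\mathbf x,\mathbf z)$, a* consistency oracle *for $\mathcal F$ says "yes" if $\mathbf z$ is consistent and "no" if it is not.*

**Definition 4.2 (Prediction Algorithm $\widetilde Q$ [HW92]):**

**Input:** *Instances $\mathbf x=(x_1,\dots,x_m)$ and the labels $f(x_1),\dots,f(x_{m-1})$.*

**Computation:** *Draw $t$ uniformly from $\{1,\dots,m\}$, and let $\mathbf x'$ be $\mathbf x$ with $x_t$ and $x_m$ exchanged. Set $z_i=f(x_i)$ for $i<t$, and choose $z_t,\dots,z_m$ by independent fair coin flips. Query the oracle on $(\mathbf x',\mathbf z)$.*

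**Output:** *The guess $z_t$ if the answer is "yes," and $1-z_t$ if it is "no."*

In the next lemma $\mathbf y$ stands for the true labeling and $R$ for the set of labelings that the oracle rejects.

**Lemma 4.3:** *Let $R\subseteq\{0,1\}^m$ and $\mathbf y\in\{0,1\}^m\setminus R$. Draw $t$ uniformly from $\{1,\dots,m\}$, and then draw $\mathbf z$ uniformly from the strings that agree with $\mathbf y$ before position $t$. Predict $z_t$ if $\mathbf z\notin R$, and $1-z_t$ if $\mathbf z\in R$. The prediction differs from $y_t$ with probability exactly*
$$\frac12-\frac{|R|}{m2^m}.$$

**Proof:** The guess $z_t$ is wrong with probability $\frac12$. Reversing a wrong guess removes a mistake, and reversing a right guess creates one.

Fix $\mathbf z\in R$, and let $j$ be the first position where it differs from $\mathbf y$. The pair $(t,\mathbf z)$ can be drawn only if $t\le j$, and then it has probability $2^{t-1}/(m2^m)$. Its guess is wrong for $t=j$ and right for $t<j$. So the reversals on $\mathbf z$ lower the mistake probability by
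$$\frac{2^{j-1}-\sum_{t=1}^{j-1}2^{t-1}}{m2^m}=\frac1{m2^m}.$$
Summing over $\mathbf z\in R$ gives the lemma. □

This is the gambler's doubling strategy. For each $\mathbf z\in R$, a gambler bets that the next bit of $\mathbf y$ will differ from that of $\mathbf z$, and doubles the stake after each loss. Since $\mathbf z\ne\mathbf y$, the gambler eventually wins and stops one unit ahead. Adding up one betting strategy per string is a classical device, going back to Ville [Vil39].

**Corollary 4.4:** *Let $f\in\mathcal F_s$, and let $\mathbf x\in X_n^m$ be drawn from any distribution that is invariant under permuting the positions. With a consistency oracle, $\widetilde Q$ predicts $f(x_m)$ incorrectly with probability exactly*
$$\frac12-\frac{\mathbf E[\rho(\mathbf x)]}{m}.$$

**Proof:** For every value of $t$, the sequence $\mathbf x'$ has the same distribution as $\mathbf x$. Hence $\mathbf x'$ is independent of $t$. Condition on $\mathbf x'$ and apply Lemma 4.3, taking $\mathbf y=f(\mathbf x')$, so that $y_t=f(x_m)$, and taking $R$ to be the set of inconsistent labelings of $\mathbf x'$. □

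Lemma 4.3, multiplied by $m$, gives the formula for the total number of mistakes in Theorem 6.5 of [HW92]. Corollary 4.4, applied to a random permutation of a fixed sequence, gives the formula in their Corollary 6.6.

## 5 Polynomial Weak Prediction

It remains to show that $\rho$ is not too small. The reason is that consistent labelings can be learned and a random labeling cannot.

**Lemma 5.1:** *If $\mathcal F$ is learnable, then there is a polynomial $p$ such that $\rho(\mathbf x)\ge\frac14$ for every $\mathbf x\in X_n^m$ with $m=p(n,s)$.*

**Proof:** With $\epsilon=\delta=\frac1{16}$, the learner uses polynomially many examples, say $k$, and has expected error at most $\frac18$. On an inconsistent sample we let it output a constant hypothesis. Put $m=4k$ and fix $\mathbf x\in X_n^m$.

Draw a labeling $\mathbf z$ and positions $i_1,\dots,i_k,i$, all uniformly and independently. Run the learner on the examples of $(\mathbf x,\mathbf z)$ at positions $i_1,\dots,i_k$, and let $h$ be its hypothesis.

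With probability at least $1-k/m=\frac34$, position $i$ is not among $i_1,\dots,i_k$. In that case $z_i$ is a fair coin independent of $h(x_i)$. On the other hand, given any consistent $\mathbf z$, the learner faces a target in $\mathcal F_s$ under the empirical distribution of $\mathbf x$, so $h(x_i)\ne z_i$ with probability at most $\frac18$. Therefore
$$\frac38\;\le\;\Pr[h(x_i)\ne z_i]\;\le\;\frac18+\rho(\mathbf x).\qquad\square$$

The main theorem now follows.

**Theorem 5.2 (Theorem 7.3 of [HW92]):** *For every learnable class $\mathcal F$, Algorithm $\widetilde Q$ with a polynomial consistency oracle for $\mathcal F$ is a polynomial weak prediction algorithm.*

**Proof:** Take $m$ from Lemma 5.1. By Corollary 4.4 with $\mathbf x\sim\mathcal D^m$, the mistake probability is at most $\frac12-\frac1{4m}$. The algorithm draws one position, flips at most $m$ coins and makes one query. □

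Corollary 4.4 is an equality, so any other estimate of $\rho$ can be inserted without loss. For example, if $\mathcal F_s$ has VC dimension at most $d$ on $X_n$, then Sauer's Lemma [Sau72] states that at most $\sum_{i\le d}\binom mi$ labelings are consistent. For $m=2d+1$ this sum is $2^{m-1}$, which recovers the bound $\frac12-\frac1{2m}$ of [HW92].[^2]

[^2]: Their proof takes $m=2d$, where the sum exceeds $2^{m-1}$. One more instance corrects this.

## 6 A Characterization of Weak Learning Without Boosting

This section shows that a weaker kind of oracle is both necessary and sufficient for polynomial weak learning.

**Definition 6.1 (Probabilistic Consistency Oracle [HW92]):** *A randomized yes/no algorithm is a* probabilistic consistency oracle *for $\mathcal F$ if there are polynomials $p_1$ and $p_2$ such that, for $m=p_1(n,s)$ and every $\mathbf x\in X_n^m$:*

1. *each consistent labeling of $\mathbf x$ is accepted with probability at least $\frac12$, and*
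2. *at least $2^m/p_2(m)$ labelings of $\mathbf x$ are rejected with probability one.*

To build such an oracle, Helmbold and Warmuth make the weak learner deterministic [HKLW91] and boost it [Fre90] until it fits the entire sample. A small advantage on the sample is already enough.

Training on the input and measuring agreement is the usual way to turn a learner into a refutation algorithm [DLS14, Vad17, KL18]. Our union bound is the one used for Occam algorithms and sample compression [BEHW87, LW86]. We observe that these apply directly to a weak learner and give condition 2. The one outside fact needed is Hoeffding's inequality [Hoe63]: $m$ fair coins show at least $(\frac12+\gamma)m$ heads with probability at most $e^{-2\gamma^2m}$.

**Theorem 6.2 (Theorem 10.4 of [HW92]):** *If $\mathcal F$ has a polynomial weak learning algorithm, then it has a polynomial probabilistic consistency oracle.*

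**Proof:** Suppose the learner uses $k$ examples and a random input of $c$ bits, and achieves error at most $\frac12-\frac1g$ with probability at least $\frac1q$. Here $k,c,g,q$ are polynomials in $n$ and $s$. We stop the learner and its evaluator at their time bounds, with a default output, so that both are defined on all inputs. Put $m=(k+c+1)^2g^4$.

Given a sample $(\mathbf x,\mathbf z)$ of length $m$, the oracle runs the learner $q$ times independently, each time on $k$ examples drawn uniformly with replacement from the sample. It accepts if one of the resulting hypotheses *fits* $\mathbf z$, meaning that $h(x_i)=z_i$ in at least $(\frac12+\frac1g)m$ positions. This oracle is polynomial, and it accepts a consistent labeling with probability at least $1-(1-1/q)^q\ge 1-1/e>\frac12$.

Now fix $\mathbf x$. A run of the learner is determined by $k$ positions, $k$ labels and $c$ bits. So its hypothesis belongs to a list of size at most $(2m)^k2^c$ that does not depend on $\mathbf z$. Since $2m\le e^{2\sqrt m}$,
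$$(2m)^k2^c\;\le\;\tfrac12(2m)^{k+c+1}\;\le\;\tfrac12e^{2(k+c+1)\sqrt m}\;=\;\tfrac12e^{2m/g^2}.$$
By Hoeffding's inequality, each hypothesis fits at most an $e^{-2m/g^2}$ fraction of the labelings. Thus at least half of the labelings are fitted by nothing on the list, and these are always rejected. □

For the converse we repeat the oracle, as in [HW92], and return to Lemma 4.3.

**Corollary 6.3 (Corollary 10.5 of [HW92]):** *The class $\mathcal F$ has a polynomial weak learning algorithm if and only if it has a polynomial probabilistic consistency oracle.*

**Proof:** One direction is Theorem 6.2. For the other, take $m$ and $p_2$ from Definition 6.1 and put $r=mp_2(m)$. Answer the query of $\widetilde Q$ by calling the oracle $r$ times independently and accepting if any call accepts.

Condition on $\mathbf x'$ and on the random inputs of these calls, which are jointly independent of $t$ and of the coin flips of $\widetilde Q$. This fixes the set $R$ of rejected labelings, and $|R|\ge2^m/p_2(m)$. The event $f(\mathbf x')\in R$ has probability at most $2^{-r}$, and outside this event Lemma 4.3 applies. The mistake probability is therefore at most
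$$\frac12-\frac1r+2^{-r}\;\le\;\frac12-\frac1{2r}.$$

The learner stores $m-1$ examples and all the random choices. Its hypothesis maps an instance to the resulting prediction, and can be evaluated in polynomial time. The expected error is at most $\frac12-\frac1{2r}$. By Markov's inequality, the error exceeds $\frac12-\frac1{4r}$ with probability at most
$$\frac{1-1/r}{1-1/(2r)}\;\le\;1-\frac1{2r}.\qquad\square$$

## 7 Conclusions and Directions for Further Research

The main theorem rests on one geometric sum and one averaging inequality. Figure 7.1 lists what each step replaces.

| Step | Earlier proofs | This paper |
|---|---|---|
| Error of $\widetilde Q$ | Induction and lookahead conversion [HW92], or hybrids [Yao82, Vad17] | One geometric sum and the symmetry of the sample |
| Many labelings are inconsistent | VC lower bound and Sauer's Lemma | One averaging inequality |
| Oracle of Definition 6.1 from a weak learner | Derandomization, boosting and counting [HW92] | Hoeffding's inequality and counting |

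*Figure 7.1: Comparison of the proofs.*

The hybrid proof is the nearest competitor for the first step. It introduces the acceptance probability $u_t$ when the first $t$ labels are true and the rest are random, and the probability $\overline u_t$ when the $t$th label is reversed. It shows that $u_{t-1}=(u_t+\overline u_t)/2$ and deduces that the prediction at position $t$ is correct with probability $\frac12+u_t-u_{t-1}$. It then telescopes and evaluates $u_0$ and $u_m$.

Both proofs evaluate the same sum over pairs $(t,\mathbf z)$. The hybrid proof sums over $\mathbf z$ first, which produces unknown quantities that depend on the class and must be made to cancel. Summing over $t$ first produces a constant. Since the hybrid proof is itself short, the gain in this step is the removal of those quantities. Most of the saving in length comes from the other two rows, where standard arguments take the place of imported theorems.

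The count also explains why the two kinds of oracle error are so different. Accepting an inconsistent labeling forfeits one unit of $1/(m2^m)$. Rejecting the true labeling adds a gambler who never wins, at a cost of $2^m-1$ units, which is as much as all the other labelings together can earn.

Finally, Lemma 4.3 shows that the edge of $\widetilde Q$ stays below $1/m$ however many labelings are rejected. It would be interesting to know whether a similar count, made over several queries, gives a short analysis of a predictor with a substantially larger edge.
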